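\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[text={6.5in,9in},centering]{geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\C{\mathcal{C}}
\def\U{\mathcal{U}}
\def\PP{\mathcal{P}}
\def\kk{\mathbf{k}}
\def\Lk{\operatorname{Lk}}

\begin{document}

\begin{center}
\textbf{\Large Which neural codes are geodesically convex?}
\medskip

Claude. Autonomous unpublished manuscript
\end{center}

\section*{Abstract}
A neural code is convex if it records the regions cut out by convex open sets in Euclidean space. This definition assumes that the stimulus space is flat, even when the stimuli are unknown. We drop that assumption and call a code {\it geodesically convex} if it arises from open sets in some geodesic metric space, each containing every shortest path between two of its points. Shortest paths need not be unique. We characterize these codes completely: a code is geodesically convex if and only if every two maximal codewords are joined by a {\it feasible walk}, along which no neuron turns off and then on again. Every such code is realized by cones in $\R^4$, for a metric that is smooth and Riemannian except at the origin. In a possibly higher dimension, all nonempty intersections of receptive fields can also be made contractible exactly when the code has, in addition, no local obstructions. For codes whose simplicial complex is a clique complex, the absence of local obstructions already implies the walk condition. In general the two conditions are independent, and deciding geodesic convexity is NP-complete.

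\medskip
\noindent\textbf{Keywords:} neural coding, geodesic convexity, feasible walk, local obstruction, good cover

\section{Introduction}

A recording from a population of neurons produces a list of the groups of neurons that fire together. What does this list reveal about the stimuli behind it? For place cells and other neurons with convex receptive fields, Curto, Gross, Jeffries, Morrison, Omar, Rosen, Shiu and Youngs \cite{Curto} asked which lists can occur, how a list can be ruled out, and how many stimulus dimensions a list requires. They characterized the {\it local obstructions} to convexity, with a view to systems such as olfaction, where the stimulus space is unknown.

The gap between local obstructions and convexity has turned out to be wide. Many further obstructions are known \cite{LSW,CFS,JN,JLY}, and recognizing convex codes is at least as hard as the existential theory of the reals \cite{KLR}. These results use the linear structure of Euclidean space, such as the crossing of coplanar segments or the existence of separating hyperplanes. An unknown stimulus space, however, need not be flat. If a recorded code fails one of these tests, we cannot tell whether the receptive fields are non-convex or the space is curved. One can instead discard geometry altogether, and ask only for connected receptive fields \cite{MT} or for a good cover \cite{CFS}. Both problems have been solved, but neither involves convexity.

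In this work we keep convexity and let the geometry vary. We find that the question of which codes can occur then has a complete answer, given by a finite condition on the codewords.

\subsection{Geodesically convex codes}

A {\it code} on $n$ neurons is a collection $\C$ of subsets of $[n]$, called {\it codewords}. We assume that $\C$ contains $\emptyset$ and at least one other codeword. Given open subsets $\U=\{U_1,\ldots,U_n\}$ of a space $X$, the codeword of a point $x$ is $\{i \mid x\in U_i\}$. If $\C$ is the set of codewords of all points, then $\U$ is a {\it realization} of $\C$, and the $U_i$ are its {\it receptive fields}. We write $U_\sigma=\bigcap_{i\in\sigma}U_i$. The realization is {\it good} if $U_\sigma$ is empty or contractible for each $\sigma\ne\emptyset$.

A metric space is {\it geodesic} if any two points are joined by a {\it shortest path}, meaning a path whose length equals their distance. A subset is {\it geodesically convex} if it contains every shortest path between two of its points. This property is preserved by intersections, and in Euclidean space it is ordinary convexity.

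\begin{definition}
A code is {\em geodesically convex} if it has a realization by geodesically convex open sets in some geodesic metric space.
\end{definition}

The realizations that we construct are of a special kind. We call a realization in $\R^d$ {\it conical} if the $U_i$ are open cones in $\R^d\setminus\{0\}$, and are geodesically convex for a geodesic metric on $\R^d$ such that:
\begin{itemize}
\item the metric is bi-Lipschitz equivalent to the Euclidean metric;
\item it is given by a smooth Riemannian metric on $\R^d\setminus\{0\}$; and
\item shortest paths between nonzero points avoid the origin.
\end{itemize}
One may think of the radius as the intensity of a stimulus. With the origin, the space is complete but has one point where it may fail to be smooth. Without the origin, it is a smooth Riemannian manifold that is geodesic but incomplete.

\subsection{Preliminaries}\label{sec:prelim}

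\paragraph{Local obstructions.}
Let $\Delta=\Delta(\C)$ be the simplicial complex of all subsets of codewords. The {\it link} of $\sigma\in\Delta$ is $\Lk_\sigma(\Delta)=\{\omega \mid \omega\cap\sigma=\emptyset,\ \omega\cup\sigma\in\Delta\}$. By \cite[Theorem 1.3]{Curto}, $\C$ has {\it no local obstructions} if and only if $\Lk_\sigma(\Delta)$ is contractible for every $\sigma\in\Delta\setminus\C$. We take this as the definition.

We use the Nerve lemma for finite families of open sets in a metric space, and for finite families of subcomplexes of a simplicial complex. It states that if all nonempty intersections are contractible, then the union is homotopy-equivalent to the nerve (\cite[Corollary 4G.3]{Hatcher}, \cite[Theorem 10.6]{Bjorner}). In particular, a good realization satisfies
\begin{equation}\label{eq:nerve}
\Lk_\sigma(\Delta)\simeq\bigcup_{i\notin\sigma}U_{\sigma\cup\{i\}}\qquad\text{for all }\sigma\in\Delta .
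\end{equation}

\paragraph{The Leray number.}
Let $L(\Delta)$ be the least $L$ such that $\widetilde H_j(\Lk_\sigma(\Delta),\kk)=0$ for all $j\ge L$, all nonempty $\sigma\in\Delta$, and all fields $\kk$. This is a variant of the Leray dimension of \cite{CV}. By Hochster's formula \cite[Section 5]{Curto}, it can be read off from the minimal free resolutions of the Stanley-Reisner ideal of the Alexander dual of $\Delta$.

\paragraph{Feasible walks.}
The next notion is due to Jeffs, Lienkaemper and Youngs \cite{JLY}. It is the analogue for codes of the non-revisiting paths in polytope theory (see \cite{AB}).

\begin{definition}
A {\em walk} in $\C$ is a sequence of codewords in which, of any two consecutive terms, one contains the other. (They may be equal.) A walk is {\em feasible} if, for each neuron, the terms containing that neuron are consecutive.
\end{definition}

A feasible walk stays feasible if we extend it at either end by a codeword contained in the end term. So if every two maximal codewords are joined by a feasible walk, then every two codewords are. The following lemma is \cite[Lemma 2.6]{JLY} in the Euclidean case.

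\begin{lemma}\label{lem:nec}
In a geodesically convex code, every two codewords are joined by a feasible walk.
\end{lemma}

\begin{proof}
Let $\alpha:[0,1]\to X$ be a shortest path between points with the given codewords. Its subpaths are shortest paths, so each $\alpha^{-1}(U_i)$ is a relatively open interval or is empty. The endpoints of these intervals, with $0$ and $1$, cut $[0,1]$ into finitely many points and open intervals, on each of which the codeword is constant. By openness, the codeword at each cut point is contained in the codewords next to it. The codewords, listed in order, form a feasible walk.
\end{proof}

\subsection{Summary of main results}

Our main result is that the converse of Lemma~\ref{lem:nec} holds.

\begin{theorem}[Characterization of geodesically convex codes]\label{thm:main}
For any code $\C$, the following are equivalent:
\begin{itemize}
\item[(i)] $\C$ is geodesically convex;
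\item[(ii)] every two maximal codewords of $\C$ are joined by a feasible walk;
\item[(iii)] $\C$ has a conical realization in $\R^4$.
\end{itemize}
\end{theorem}

The difficulty is that a single metric must serve all pairs of stimuli. Making one feasible route short creates shortcuts for other pairs, and these shortcuts need not be feasible. Even in a finite graph, a consistent system of routes need not be the system of shortest paths for any edge lengths \cite{Bodwin,CL}. We resolve the conflict by giving each route its own scale in a cone, in such a way that a shortest path does almost all of its sideways motion at a single scale.

Since shortest paths need not be unique, a geodesically convex set may have holes. Local obstructions are exactly what prevents us from removing them.

\begin{theorem}\label{thm:good}
A code $\C$ has a good, geodesically convex realization if and only if it has no local obstructions and every two of its maximal codewords are joined by a feasible walk. In this case, with $L=L(\Delta(\C))$, there is a good conical realization in dimension $\max\{2L+2,\,8\}$, while every good realization in a manifold has dimension at least $L$.
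\end{theorem}

Without the convexity requirement, good realizations were characterized by Chen, Frick and Shiu \cite{CFS}. The dimension bounds bear on the question, raised in \cite{Curto}, of how codewords beyond $\Delta(\C)$ constrain the embedding dimension. For good, geodesically convex realizations in manifolds, they can change it by at most a factor of two and an additive constant.

The two conditions in Theorem~\ref{thm:good} are independent (Examples~\ref{ex:circle} and~\ref{ex:pinwheel}). For one broad class of codes, however, the criterion of \cite{Curto} is the whole answer. Recall that $\Delta$ is a {\it clique complex} if every set of pairwise adjacent vertices is a face.

\begin{theorem}\label{thm:clique}
Suppose that $\Delta(\C)$ is a clique complex. Then $\C$ is geodesically convex if and only if it contains every face whose link is disconnected. It has a good, geodesically convex realization if and only if it has no local obstructions.
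\end{theorem}

Finally, we determine the complexity of the general problem.

\begin{theorem}\label{thm:NP}
Deciding whether a code, given as a list of codewords, is geodesically convex is NP-complete. It remains NP-hard for codes with six maximal codewords and no local obstructions.
\end{theorem}

Section~\ref{sec:examples} gives examples. Section~\ref{sec:metric} constructs the metric, and Section~\ref{sec:char} uses it to prove Theorems~\ref{thm:main} and~\ref{thm:good}. Theorems~\ref{thm:clique} and~\ref{thm:NP} are proved in Section~\ref{sec:finding}.

\section{Examples}\label{sec:examples}

Our first two examples show that known Euclidean phenomena depend on flatness.

\begin{example}
The code $\{2345,123,134,145,13,14,23,34,45,3,4,\emptyset\}$ has no local obstructions, but is not convex \cite{LSW}. Five of its six pairs of maximal codewords are joined through their intersection. The last pair is joined by the feasible walk $123,13,134,14,145$. By Theorem~\ref{thm:good}, the code has a good conical realization.
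\end{example}

\begin{example}
For $k\ge2$, consider the code on $k+1$ neurons consisting of $[k]$, the pairs $\{i,k+1\}$ for $i\in[k]$, all singletons, and $\emptyset$. Its minimal Euclidean embedding dimension is $k$ \cite[Theorem 1.9]{Jeffs}. The link of each nonempty face is a disjoint union of simplices, and $L=1$. So the code has a good conical realization in $\R^8$, for every $k$.
\end{example}

The next two examples separate the conditions of Theorem~\ref{thm:good}.

\begin{example}\label{ex:circle}
In $\{124,234,134,14,24,34,\emptyset\}$, any two maximal codewords are joined through their intersection, so the code is geodesically convex. One may picture $U_4$ as a band around a cylinder, covered by three rectangles. There is no good realization, because the link of the missing face $4$ is a circle.
\end{example}

\begin{example}\label{ex:pinwheel}
Let $D$ be a triangle $p_2p_3p_4$, divided into three triangles by an interior vertex $p_1$. Insert a vertex $x$ in the edge $p_1p_3$ and a vertex $y$ in the edge $p_2p_4$. Then $D$ has $17$ cells. Consider the paths
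$$P_1=x\,p_1\,p_2,\qquad P_2=y\,p_2\,p_3,\qquad P_3=x\,p_3\,p_4,\qquad P_4=y\,p_4\,p_1 .$$
We take one neuron for each closed cell, one for each $P_k$, and one for $D$ itself. The codeword of an open cell is the set of neurons containing it. Let $\C_0$ consist of these codewords and $\emptyset$.

Two of the paths meet in exactly one vertex, each closed cell meets each path in a connected or empty set, and nonempty intersections of closed cells are contractible. So every nonempty intersection of our sets is contractible. As in~\eqref{eq:nerve}, the Nerve lemma shows that $\C_0$ has no local obstructions.

We claim that there is no feasible walk from $x$ to $y$. All terms of such a walk contain the neuron $D$. Since closed cells are neurons, the walk is a sequence of cells in which consecutive cells are incident. It must therefore visit the cycle $Z=p_1p_2p_3p_4$, which separates $x$ from $y$.

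Each $P_k$ begins at an end of the walk. If the walk visits the edge $p_kp_{k+1}$ or the vertex $p_{k+1}$ (indices mod $4$), then it stays in $P_k$ between that visit and that end, and so it visits $p_k$ in between. Applying this repeatedly, we see that the walk visits $p_1$, and then, by the case $k=4$, that it visits $p_4$ later. It must stay in $P_3$ from $x$ until this visit to $p_4$. But $p_1\notin P_3$, a contradiction.

Thus $\C_0$ is not convex in any geodesic space. (The example was suggested by the forbidden patterns of shortest paths in \cite{Bodwin}, and by drawings of graphs to which no edge can be added \cite{KPRT}.) For later use, note that the maximal codewords of $\C_0$ are those of the six vertices, and that every pair other than $\{x,y\}$ is joined by a feasible walk. It suffices to follow an edge, a path $P_k$, or one of the paths $p_1xp_3$ and $p_2yp_4$, since each of these meets every neuron in a connected or empty set.
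\end{example}

\section{Making receptive fields convex}\label{sec:metric}

In this section we start from an arrangement of open sets in a compact manifold, and construct a metric in which the cones over these sets are convex.

\subsection{Walls}

Let $Y$ be a compact connected smooth manifold of positive dimension, without boundary. A {\it wall system} is a finite family of smooth functions $h_v:Y\to\R$ such that, at each point, the differentials of those $h_v$ that vanish are linearly independent. The {\it walls} are the hypersurfaces $W_v=h_v^{-1}(0)$. Each neuron $i$ is assigned a set $S_i$ of indices, and we put
$$V_i=\{h_v<0\text{ for all }v\in S_i\},\qquad F_i=\{h_v\le0\text{ for all }v\in S_i\}.$$

\begin{definition}\label{def:arc}
A smoothly embedded compact arc $\gamma\subset Y$ is {\em feasible} if:
\begin{itemize}
\item[(A1)] each interior point of $\gamma$ lies on at most one wall, and $\gamma$ is transverse to that wall there;
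\item[(A2)] if an endpoint lies on $W_v$, then $h_v<0$ at all other points of $\gamma$ near that endpoint;
\item[(A3)] each $\gamma\cap F_i$ is connected or empty.
\end{itemize}
\end{definition}

\begin{proposition}\label{prop:metric}
Suppose that every two distinct points of $Y$ are joined by a feasible arc. Then there are a Riemannian metric $g$ on $Y$ and a bounded smooth function $\Phi$ on $\R\times Y$ such that the metric
\begin{equation}\label{eq:G}
G=dr^2+r^2e^{2\Phi(\log r,\,y)}g
\end{equation}
on $(0,\infty)\times Y$ has the following properties:
\begin{itemize}
\item[(a)] any two points $(r,y)$ and $(r',y')$ are joined by a shortest path, of length less than $r+r'$;
\item[(b)] each set $(0,\infty)\times V_i$ is geodesically convex.
\end{itemize}
\end{proposition}

We begin by choosing $g$. By compactness, there is $w_0>0$ such that at each point the differentials $dh_v$ with $|h_v|\le 2w_0$ are linearly independent. We choose $g$ so that they are orthonormal. This is possible locally, by completing these functions to a coordinate system. It is then possible globally, by combining the local inner products on covectors with a partition of unity.

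Let $\xi_v$ be the gradient of $h_v$. Its flow identifies $\{|h_v|\le w_0\}$ with $W_v\times[-w_0,w_0]$. In these coordinates $g=dh^2+g_h$, where $h=h_v$ and $g_h$ is a family of metrics on $W_v$. Fix $C_0\geq 0$ such that $\partial_hg_h\ge-2C_0\,g_h$ for all walls. We call a smooth function $\phi$ on $Y$ {\it admissible} if $\xi_v\phi>C_0$ on $W_v$ for every $v$.

We also fix $\psi=\sum_v\vartheta(h_v)$, where $\vartheta$ is smooth, $\vartheta'=1$ on $[-w_0,w_0]$, and $\vartheta'=0$ outside $[-2w_0,2w_0]$. By orthonormality,
\begin{equation}\label{eq:psi}
\xi_v\psi=1\quad\text{wherever } |h_v|\le w_0 .
\end{equation}

The first lemma says that a shortest path cannot make a small excursion across a wall.

\begin{lemma}\label{lem:wall}
Let $-w_0\le b<w\le w_0$, and suppose that $\xi_v\phi>C_0$ wherever $b\le h_v\le w$. If a shortest path for $e^{2\phi}g$ has $h_v\le b$ at both ends and $h_v>b$ somewhere, then it has $h_v\ge w$ somewhere. The same holds for the metric~\eqref{eq:G}, provided $\xi_v\Phi>C_0$ wherever $b\le h_v\le w$.
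\end{lemma}

\begin{proof}
Otherwise some subpath has $h_v=b$ at its ends and $b<h_v<w$ in between. Replace its $h$-coordinate by the constant $b$, keeping all other coordinates. This removes the term $dh^2$ from the length element. It does not increase the other terms, because $e^{2\phi}g_h$ (respectively, $e^{2\Phi}g_h$) is nondecreasing in $h$. The new subpath has the same ends and is strictly shorter, a contradiction.
\end{proof}

\subsection{A metric for one pair of stimuli}

The next lemma brings two given points close together, while keeping all the sets $F_i$ convex at short range.

\begin{lemma}\label{lem:pair}
Suppose that $x$ and $y$ are joined by a feasible arc. Then there is an admissible $\phi$ such that, in the metric $e^{2\phi}g$:
\begin{itemize}
\item[(1)] the distance from $x$ to $y$ is less than $1$;
\item[(2)] for each $i$, every shortest path of length at most $4$ with both ends in $F_i$ lies in $F_i$.
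\end{itemize}
\end{lemma}

\begin{proof}
Let $\gamma$ be the arc. It crosses the walls finitely many times. Near a crossing of $W_v$ it is a graph over the coordinate $h_v$, so after a small modification we may assume that it follows a flow line of $\xi_v$ there. Choose $0<w\le w_0$ so small that, for all $v$, each point of $\gamma$ with $0\le h_v\le w$ is either interior to one of these flow segments of $\xi_v$, or is an endpoint of $\gamma$ lying on $W_v$.

Points near $\gamma$ have a unique nearest point on $\gamma$, and the squared $g$-distance to $\gamma$ is of class $C^1$ there. Let $q$ be a $C^1$ function on $Y$ that equals this squared distance near $\gamma$ and is positive off $\gamma$. We claim that for some $C_1\ge0$ and all $v$,
\begin{equation}\label{eq:q}
\xi_vq\ge-C_1q\quad\text{wherever }0\le h_v\le w .
\end{equation}
By compactness, it suffices to check this near each point $z_0$ with $0\le h_v(z_0)\le w$. It is clear if $z_0\notin\gamma$. If $z_0\in\gamma$, write a nearby point as $z=\exp_p(u)$, where $p$ is its nearest point on $\gamma$. Then $q(z)=|u|^2$ and
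$$\xi_vq(z)=2\,\frac{d}{dt}\Big|_{t=1}h_v(\exp_p(tu))=2\,dh_v(u)+O(|u|^2).$$
If $z_0$ is interior to a flow segment, then $u$ is orthogonal to $\xi_v(p)$, so $dh_v(u)=0$. If $z_0$ is an endpoint, then $h_v(p)\le0$ by (A2). For $h_v(z)\ge0$ this gives $dh_v(u)=h_v(z)-h_v(p)+O(|u|^2)\ge-O(|u|^2)$. This proves~\eqref{eq:q}.

We now make travel away from $\gamma$ expensive. Let $\rho=\kappa\,e^{(C_0+C_1+2)\psi}$, with $\kappa>0$ so small that $\gamma$ has length less than $1/3$ in the metric $\rho^2g$. For each integer $k\ge1$, let $\phi_k$ be a smooth function within $1/k$ of $\log\big(\rho\,(1+kq)\big)$ in the $C^1$ norm. By \eqref{eq:psi} and~\eqref{eq:q},
$$\xi_v\phi_k>C_0\quad\text{wherever }0\le h_v\le w .$$
So $\phi_k$ is admissible. It satisfies (1), since $q=0$ on $\gamma$. We show that it satisfies (2) for large $k$.

Suppose not. After passing to a subsequence, there are a fixed $i$ and a fixed $v\in S_i$, and shortest paths $\beta_k$ for $e^{2\phi_k}g$ of length at most $4$, which have ends in $F_i$ and reach $\{h_v>0\}$. By Lemma~\ref{lem:wall}, they reach $\{h_v\ge w\}$. Their $g$-lengths are therefore at least $2w$. These lengths are also bounded above, since the $\phi_k$ are uniformly bounded below. Parametrize $\beta_k$ on $[0,1]$ with constant $g$-speed. The bound of $4$ on the length gives a constant $C_2$ such that
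\begin{equation}\label{eq:int}
\int_0^1 k\,q(\beta_k(t))\,dt\le C_2 .
\end{equation}
By the Arzel\`a-Ascoli theorem, we may assume that $\beta_k$ converges uniformly to a path $\beta$. This path has ends in $F_i$ and reaches $\{h_v\ge w\}$. By~\eqref{eq:int}, it lies in $\gamma$.

We claim that $\beta$ moves monotonically along $\gamma$. Fix $0<\delta<1/2$. By~\eqref{eq:int}, there are times $s_k\in[0,\delta]$ and $t_k\in[1-\delta,1]$ at which $kq(\beta_k)\le C_2/\delta$. Along a subsequence, $s_k\to s$ and $t_k\to t$. Join $\beta_k(s_k)$ and $\beta_k(t_k)$ to their nearest points on $\gamma$ by $g$-geodesics. The $g$-lengths of these two segments tend to $0$, and $kq\le C_2/\delta$ on them. Hence their lengths for $e^{2\phi_k}g$ also tend to $0$. Together with a subarc of $\gamma$, they form a competitor for the shortest path $\beta_k|_{[s_k,t_k]}$.

We have $e^{\phi_k}\ge e^{-1/k}\rho$ everywhere, and $e^{\phi_k}\le e^{1/k}\rho$ on $\gamma$. By lower semicontinuity of length, $\beta|_{[s,t]}$ is therefore no longer, in the metric $\rho^2g$, than the subarc of $\gamma$ between $\beta(s)$ and $\beta(t)$. So $\beta$ is monotone on $[s,t]\supseteq[\delta,1-\delta]$. Letting $\delta\to0$ proves the claim.

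It follows from (A3) that $\beta$ lies in $F_i$. This contradicts the fact that it reaches $\{h_v\ge w\}$.
\end{proof}

\subsection{One metric for all pairs}

We now stack finitely many of these metrics at widely separated scales, and repeat the stack periodically.

\begin{proof}[Proof of Proposition~\ref{prop:metric}]
By Lemma~\ref{lem:pair} and the compactness of $Y\times Y$, there are admissible functions $\phi_1,\ldots,\phi_J$ such that each metric $g_j=e^{2\phi_j}g$ satisfies property (2) of that lemma, and every two points of $Y$ are at $g_j$-distance less than $1$ for some $j$. Extend the indices periodically to $j\in\Z$. Choose $0<w\le w_0$ such that $\xi_v\phi_j>C_0$ wherever $|h_v|\le w$, for all $v$ and $j$.

Let $N$ be large, and set $t_j=6Nj$. Choose a smooth partition of unity $(\chi_j)_{j\in\Z}$ on $\R$ with $\chi_j=1$ on $[t_j-2N,t_j+2N]$. Choose a smooth function $a:\R\to[0,N]$ that vanishes at each $t_j$, and equals $N$ at all points whose distance from $\{t_j\}$ is at least $N$. Define
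$$\Phi(t,y)=a(t)+\sum_j\chi_j(t)\,\phi_j(y).$$
This function is bounded, and $\xi_v\Phi>C_0$ wherever $|h_v|\le w$.

\medskip
\noindent{\it Step 1: shortest paths exist.}
Given $(r,y)$ and $(r',y')$, choose $j$ such that $e^{t_j}<\min\{r,r'\}$ and such that $y,y'$ are at $g_j$-distance less than $1$. Descend to radius $e^{t_j}$, move from $y$ to $y'$, and ascend. This path has length less than $r+r'-e^{t_j}$.

Since $\Phi$ is bounded, adding an apex at $r=0$ gives a complete, locally compact length space. In such a space any two points are joined by a shortest path \cite[Theorem 2.5.23]{BBI}. A path from $(r,y)$ to $(r',y')$ through the apex has length at least $r+r'$, so it is not shortest. This proves (a).

\medskip
\noindent{\it Step 2: the angle of a path.}
Define the {\it angle} of a path $\alpha(s)=(r(s),y(s))$ to be $\Theta=\int e^{\Phi}\,|\dot y|_g\,ds$. The $g$-length of the projection $y(s)$ is at most $C_3\Theta$, where $C_3=\max_j\max_Ye^{-\phi_j}$ is independent of $N$.

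If $\theta(s)$ is the angle accumulated by time $s$, then the speed of $\alpha$ is $(\dot r^2+r^2\dot\theta^2)^{1/2}$. This bounds the absolute value of the derivative of $r\cos(\min\{\theta,\pi\})$. Hence any path from radius $r$ to radius $r'$ satisfies
\begin{equation}\label{eq:angle}
\operatorname{length}(\alpha)\ge r-r'\cos(\min\{\Theta,\pi\}).
\end{equation}
By (a), every shortest path has $\Theta<\pi$.

\medskip
\noindent{\it Step 3: almost all of the angle occurs at one scale.}
Let $\alpha$ be a shortest path, and let $p_0$ be a point of it with the smallest radius, $r_0$. The {\it core} of $\alpha$ is the maximal subpath through $p_0$ on which $r\le e^Nr_0$. The rest of $\alpha$ consists of at most two {\it tails}.

Consider a tail with angle $\Theta'$. It runs from a point $p_1$ of radius $e^Nr_0$ to an end $p_2$ of $\alpha$, of radius $r_2$. The subpath from $p_0$ to $p_1$ has length at least $(e^N-1)r_0$. By~\eqref{eq:angle}, the tail has length at least $r_2-e^Nr_0\cos\Theta'$. By (a), the sum of these lengths is less than $r_0+r_2$. Therefore
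$$1-\cos\Theta'<2e^{-N}.$$
So the projections of the tails have $g$-length tending to $0$ as $N\to\infty$, uniformly in $\alpha$.

On the core, $\log r$ ranges over an interval of length at most $N$. There are two possibilities.
\begin{itemize}
\item[(I)] On the core, $\log r$ stays at distance at least $N$ from every $t_j$. Then $a=N$ there, and the projection of the core has $g$-length at most $C_3\pi e^{-N}$.
\item[(II)] On the core, $\log r$ stays within $2N$ of some $t_j$. Then $G=dr^2+r^2e^{2a(\log r)}g_j$ at these radii. The projection of the core is a shortest path for $g_j$. Indeed, we could otherwise replace it by a shorter path traversed at proportional speed, keeping $r(s)$ unchanged, and this would shorten $\alpha$. Since $a\ge0$, its $g_j$-length is at most $\Theta<4$.
\end{itemize}

\medskip
\noindent{\it Step 4: convexity.}
Suppose that (b) fails for arbitrarily large $N$. Along a sequence $N\to\infty$, we then have a fixed $i$, a fixed $v\in S_i$, and shortest paths $\alpha_N$ with ends in $(0,\infty)\times V_i$ that reach $\{h_v\ge0\}$. Apply Lemma~\ref{lem:wall} with some $b\in(-w,0)$ that exceeds $h_v$ at both ends. It shows that $\alpha_N$ reaches $\{h_v\ge w\}$, so its projection has $g$-length at least $2w$. By Step 3, case (II) holds for large $N$, and we may assume that $j$ is constant modulo $J$.

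A subsequence of the projected cores converges to a shortest path for $g_j$, of length at most $4$. Since the projected tails have lengths tending to $0$, this limit has both ends in the closed set $F_i$, and it reaches $\{h_v\ge w\}$. This contradicts property (2) of $g_j$. Hence (b) holds for all large $N$.
\end{proof}

\section{Characterizing geodesic convexity via feasible walks}\label{sec:char}

To apply Proposition~\ref{prop:metric}, we must turn a code into a wall system in which all pairs of points are joined by feasible arcs. We first label a triangulated sphere by codewords, and then place a wall around each vertex.

\subsection{Labeled spheres}

\begin{lemma}\label{lem:sphere}
Suppose that every two codewords of $\C$ are joined by a feasible walk. Then, for $d=4$, there are a simplicial $d$-polytope with boundary complex $T$, and a map $\lambda$ from the vertices of $T$ onto $\C$, such that:
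\begin{itemize}
\item[(T1)] the labels of adjacent vertices are comparable under inclusion;
\item[(T2)] every two vertices are joined by an edge path whose labels form a feasible walk.
\end{itemize}
If $\C$ also has no local obstructions, then the same holds for $d=\max\{2L(\Delta(\C))+2,\,8\}$, together with:
\begin{itemize}
\item[(T3)] for each nonempty $\sigma\in\Delta(\C)$, the vertices whose labels contain $\sigma$ induce a contractible subcomplex $T_\sigma$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\Gamma$ be the graph whose vertices are the codewords, with an edge for each strict containment. Label each vertex by itself, and each edge by its smaller end. We will enlarge $\Gamma$ to a simplicial complex $K$ whose nonempty faces are labeled by codewords, preserving two properties:
\begin{itemize}
\item[(K1)] the label of a face is contained in the labels of its nonempty subfaces;
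\item[(K2)] from every face, a sequence of successively incident faces with weakly increasing labels leads to a vertex of $\Gamma$.
\end{itemize}
For the first assertion we simply take $K=\Gamma$, and put $m=1$.

For the second assertion, let $\Delta=\Delta(\C)$ and $m=\max\{L(\Delta),3\}$. Let $K_\sigma$ be the subcomplex of faces whose labels contain $\sigma$. It is nonempty exactly when $\sigma\in\Delta$. Starting from $K=\Gamma$, we make $K_\sigma$ contractible for each nonempty $\sigma\in\Delta$, in order of decreasing size. When we reach $\sigma$, the Nerve lemma gives
$$K'_\sigma:=\bigcup_{i\notin\sigma}K_{\sigma\cup\{i\}}\simeq\Lk_\sigma(\Delta).$$
If $\sigma\notin\C$, then $K_\sigma=K'_\sigma$, and this is contractible because $\C$ has no local obstructions.

If $\sigma\in\C$, then $K_\sigma$ consists of $K'_\sigma$, the vertex $\sigma$, and the edges from $\sigma$ to all larger codewords. It is connected, and its homology in degrees at least $2$ is that of the link. By the universal coefficient theorem, $H_j(K_\sigma,\Z)$ is zero for $j\ge m$ and free for $j=m-1$.

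We now kill homotopy groups in the standard way. For $j=1,\ldots,m-2$, attach finitely many $(j+1)$-cells to $K_\sigma$ to kill $\pi_j$. Each step adds a free summand to $H_{j+1}$ and leaves higher homology unchanged. The result is $(m-2)$-connected, $\pi_{m-1}\cong H_{m-1}$ is free by the Hurewicz theorem, and there is no higher homology. Attaching $m$-cells along a basis makes $K_\sigma$ simply connected and acyclic, and hence contractible.

Using simplicial approximation and simplicial mapping cones \cite[Section 2.C]{Hatcher}, these cells can be attached so that $K$ remains a simplicial complex of dimension at most $m$, containing the old complex as a subcomplex. Label all new faces by $\sigma$. This changes $K_\tau$ only for $\tau\subseteq\sigma$, and it preserves (K1). It also preserves (K2), since from a new face we can move through new faces to an old face of the connected complex $K_\sigma$.

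In both cases $\dim K\le m$ and $d=2m+2$. Any $m+1$ vertices of a cyclic $d$-polytope span a face, so $K$ is a subcomplex of the boundary $B$ of a cyclic $d$-polytope with enough vertices. Label the faces of $B$ outside $K$ by $\emptyset$. Properties (K1) and (K2) still hold. Let $T$ be the barycentric subdivision of $B$. It is again the boundary of a simplicial polytope \cite{ES}, and its vertices are the labeled faces of $B$.

Property (T1) follows from (K1). For (T2), move from each of the two vertices to a vertex of $\Gamma$ as in (K2), and join these vertices of $\Gamma$ along a feasible walk. The resulting sequence of labels is feasible, by the observation on extending walks in Section~\ref{sec:prelim}. Finally, for $\sigma\neq\emptyset$ the complex $T_\sigma$ is the barycentric subdivision of $K_\sigma$, which gives (T3).
\end{proof}

In the next lemma, each receptive field is what remains of a sphere after removing a cap around every vertex where the neuron is silent. A Euclidean construction of this type was used for max intersection-complete codes in \cite{CGIK}.

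\begin{lemma}\label{lem:walls}
Let $T$ and $\lambda$ be as in Lemma~\ref{lem:sphere}. There is a wall system on a manifold $Y$ diffeomorphic to $S^{d-1}$ such that $\{V_i\}$ realizes $\C$, and every two distinct points are joined by a feasible arc. If (T3) holds, then the realization is good.
\end{lemma}

\begin{proof}
Let $Q=\{z\in\R^d\mid \ell_v(z)\le1\text{ for all }v\}$ be the simple polytope polar to our simplicial polytope, with one linear form $\ell_v$ for each vertex $v$ of $T$. A set $A$ of vertices is a face of $T$ exactly when the corresponding facets of $Q$ meet, and in this case the forms $\ell_v$, $v\in A$, are linearly independent. So for small $\delta>0$:
\begin{itemize}
\item for each $z\in Q$, the set $\{v\mid\ell_v(z)\ge1-\delta\}$ is a face of $T$;
\item for each face $A$, the values $\ell_v(z)\in[1-\delta,1]$, $v\in A$, can be prescribed arbitrarily while keeping $\ell_u(z)<1-\delta$ for all $u\notin A$.
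\end{itemize}
Let $\eta$ be a smooth function that vanishes on $(-\infty,1-\delta]$, has positive derivative elsewhere, and satisfies $\eta(1)=1$. Put $f_v=\eta\circ\ell_v$ and
$$Y=\Big\{z\in\R^d \;\Big|\; \sum_vf_v(z)=1\Big\}\subset Q .$$
Along each ray from the origin, this sum takes the value $1$ exactly once, with positive derivative. Thus $Y$ is a smooth hypersurface diffeomorphic to $S^{d-1}$.

Using the $f_v$ as barycentric coordinates, we obtain a map $f:Y\to|T|$ whose fibers are nonempty convex polytopes. A proper surjection between Euclidean neighborhood retracts with such fibers is cell-like, and is therefore a homotopy equivalence \cite[Theorem 1.2]{Lacher}. Hence $f^{-1}(O)\simeq O$ for every open $O\subseteq|T|$.

Fix $0<\epsilon<1/d$, and set $h_v=f_v-\epsilon$ and $S_i=\{v\mid i\notin\lambda(v)\}$. Faces of $T$ have at most $d$ vertices, so at each $z\in Y$ the set $A(z)=\{v\mid h_v(z)>0\}$ is a nonempty face. The differentials $df_v$ with $f_v(z)>0$ are linearly independent on $\R^d$, and $T_zY$ is the kernel of their sum. Any proper subfamily thus remains independent on $T_zY$. This applies to those with $h_v(z)=0$, so the $h_v$ form a wall system.

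For a nonempty face $A$, write $\lambda(A)=\bigcap_{v\in A}\lambda(v)$. This is a codeword by (T1). The codeword of $z$ for $\{V_i\}$ is $\lambda(\{v\mid h_v(z)\ge0\})$, and the codeword $\lambda(v)$ occurs where $f_v=1$. So $\{V_i\}$ realizes $\C$. Note also that $z\in F_i$ if and only if $i\in\lambda(A(z))$.

Next we construct the arcs. For a nonempty face $A$, let $Y_A$ be the open set where $h_v>0$ for $v\in A$ and $h_v<0$ for $v\notin A$. It is the preimage of an open subset of $|T|$ that is star-shaped about the barycenter of $A$. Thus $Y_A$ is nonempty and connected. If $v\notin A$ and $A\cup\{v\}$ is a face, then we can pass between $Y_A$ and $Y_{A\cup\{v\}}$ by crossing only $W_v$, at a point where $f_v=\epsilon$ and $f_u=(1-\epsilon)/|A|$ for $u\in A$.

Given distinct $x,y\in Y$, use (T2) to choose an edge path $v_0,\ldots,v_k$ from a vertex of $A(x)$ to a vertex of $A(y)$. Leave $x$ in a direction that decreases every $h_v$ vanishing at $x$. This takes us into $Y_{A(x)}$. Now move through the sets $Y_A$, crossing one wall at a time, transversally and at distinct points:
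\begin{itemize}
\item remove vertices from $A(x)$ until only $v_0$ is left;
\item pass through $\{v_0\},\{v_0,v_1\},\{v_1\},\ldots,\{v_k\}$;
\item add vertices until $A(y)$ is reached.
\end{itemize}
Approach $y$ in the same way that we left $x$. Since $\dim Y\ge3$, the resulting path can be chosen to be a smoothly embedded arc. It satisfies (A1) and (A2). Along it, $\lambda(A(z))$ increases to $\lambda(v_0)$, follows a feasible walk to $\lambda(v_k)$, and then decreases. This gives (A3).

Finally, $V_\sigma$ is the preimage of the open set of points of $|T|$ whose $v$-coordinate is less than $\epsilon$ whenever $\lambda(v)\not\supseteq\sigma$. Each such point has a positive coordinate at some vertex of $T_\sigma$. Shrinking the coordinates outside $T_\sigma$ to $0$, and rescaling the others, gives a deformation retraction of this set onto $T_\sigma$. So $V_\sigma\simeq T_\sigma$, and the realization is good if (T3) holds.
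\end{proof}

\subsection{Proof of Theorems~\ref{thm:main} and~\ref{thm:good}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Clearly (iii) implies (i), and (i) implies (ii) by Lemma~\ref{lem:nec}. Assume (ii). Then every two codewords are joined by a feasible walk. Lemmas~\ref{lem:sphere} and~\ref{lem:walls} give a wall system on $S^3$ that realizes $\C$ and satisfies the hypothesis of Proposition~\ref{prop:metric}.

Identify $(0,\infty)\times S^3$ with $\R^4\setminus\{0\}$ by polar coordinates. The cones $U_i=(0,\infty)\times V_i$ realize $\C$ in $\R^4$, since the origin has codeword $\emptyset$. As $\Phi$ is bounded and $g$ is comparable to the round metric, $G$ defines a geodesic metric on $\R^4$ that is bi-Lipschitz equivalent to the Euclidean one. By Proposition~\ref{prop:metric}, shortest paths between nonzero points avoid the origin, and each $U_i$ is geodesically convex.
\end{proof}

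\begin{proof}[Proof of Theorem~\ref{thm:good}]
Suppose that $\U$ is good and geodesically convex. Feasible walks exist by Lemma~\ref{lem:nec}. If $\sigma\in\Delta\setminus\C$, then the right side of~\eqref{eq:nerve} is all of $U_\sigma$, so $\Lk_\sigma(\Delta)$ is contractible. Thus $\C$ has no local obstructions.

Conversely, suppose that both conditions hold. We repeat the previous proof using the second part of Lemma~\ref{lem:sphere}. The resulting conical realization has dimension $\max\{2L+2,8\}$, and it is good because $U_\sigma\simeq V_\sigma$.

For the lower bound, consider a good realization in a manifold of dimension $d\ge1$, and a nonempty $\sigma\in\Delta$. By~\eqref{eq:nerve}, the link of $\sigma$ is homotopy-equivalent to an open subset of the contractible $d$-manifold $U_\sigma$. No component of such a set is a closed manifold, so its homology vanishes in degrees at least $d$. Hence $L\le d$.
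\end{proof}

\section{Finding feasible walks}\label{sec:finding}

\subsection{Clique complexes}

Call a nonempty family $\PP$ of sets {\it linked} if every two members $x,y$ are joined by a walk in $\PP$ whose terms all contain $x\cap y$. Equivalently, for each $\sigma$, the members containing $\sigma$ are connected by walks among themselves. Here $\PP$ need not contain $\emptyset$.

\begin{lemma}\label{lem:linked}
A code is linked if and only if it contains every face of $\Delta(\C)$ whose link is disconnected.
\end{lemma}

\begin{proof}
For $\sigma\in\Delta(\C)$, let $\C_\sigma$ be the set of codewords containing $\sigma$. If $\sigma\in\C$, then $\C_\sigma$ is connected through $\sigma$. Otherwise $\C_\sigma$ is the union of the sets $\C_{\sigma\cup\{i\}}$, over the vertices $i$ of the link. Two of these sets meet exactly when the vertices are adjacent in the link, and each step of a walk in $\C_\sigma$ lies in one of them. So $\C_\sigma$ is disconnected if the link is. It is connected if the link and all the $\C_{\sigma\cup\{i\}}$ are. The lemma follows by downward induction on $|\sigma|$.
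\end{proof}

Adiprasito and Benedetti \cite{AB} found non-revisiting paths in normal flag complexes. The next proof adapts their combinatorial segments to families that need not be pure.

\begin{lemma}\label{lem:flag}
If $\PP$ is linked and $\Delta(\PP)$ is a clique complex, then every two members of $\PP$ are joined by a feasible walk.
\end{lemma}

\begin{proof}
Write $u\sim v$ if $\{u,v\}\in\Delta(\PP)$, allowing $u=v$, and measure distances in the graph of $\Delta(\PP)$. For a vertex $v$, the family $\PP^v=\{c\setminus\{v\}\mid v\in c\in\PP\}$ satisfies the same hypotheses and has fewer vertices. We first prove the following statement by induction on the number of vertices.

\medskip
\noindent{\it Claim.} For each $x\in\PP$ and each nonempty set $R$ of vertices, there is a feasible walk from $x$ whose last term $z$ is its only term meeting $R$, with the following property: if $u$ occurs on the walk and $u\sim t$ for some $t\in z\cap R$, then $u\in z$.
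\medskip

Let $\ell$ be the distance between the sets $x$ and $R$. The case $\ell=0$ is trivial. If $\ell=\infty$, which includes the case $x=\emptyset$, then $\emptyset\in\PP$ because $\PP$ is linked. We then take the walk $x,\emptyset,z$ for any $z$ meeting $R$.

Otherwise, let $x_0=x$, and choose $v_0\in x_0$ at distance $\ell$ from $R$. For $j=0,\ldots,\ell-1$, let $R_j$ be the set of neighbors of $v_j$ at distance $\ell-j-1$ from $R$. Apply the claim in $\PP^{v_j}$ to $x_j\setminus\{v_j\}$ and $R_j$, and restore $v_j$ to each term. This gives a feasible walk $\omega_j$ from $x_j$ to some $x_{j+1}$. Choose $v_{j+1}\in x_{j+1}\cap R_j$. A vertex $u$ occurring on $\omega_j$ belongs to $x_{j+1}$ in each of two situations:
\begin{itemize}
\item[(a)] $u\sim t$ for some $t\in x_{j+1}\cap R_j$. Indeed, $\{u,t,v_j\}$ is then a clique and hence a face, so either $u=v_j$ or the claim in $\PP^{v_j}$ applies.
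\item[(b)] $u$ is at distance at most $\ell-j-1$ from $R$. Indeed, $u\sim v_j$, so $u\in R_j$, and only the last term of $\omega_j$ meets $R_j$.
\end{itemize}
Suppose that $u$ occurs on both $\omega_j$ and $\omega_k$, with $j<k$. Then $u\sim v_k$, so (a) applies if $k=j+1$, and (b) applies otherwise. Repeating this, we find that $u$ lies in $x_{j+1},\ldots,x_k$. Hence the concatenation of the $\omega_j$ is feasible. Only its last term, $z=x_\ell$, meets $R$.

Now suppose that $u$ occurs on this walk and $u\sim t\in z\cap R$. Then $u$ is at distance at most $1$ from $R$, so by (b) it occurs on $\omega_{\ell-1}$. Since $t\in R_{\ell-1}$, (a) gives $u\in z$. This proves the claim.

To join $x$ to $y$, we may assume $y\ne\emptyset$. Apply the claim with $R=y$, and pick $t\in z\cap y$. By induction, applied to $\PP^t$, there is a feasible walk from $z$ to $y$ whose terms all contain $t$. A vertex $u$ occurring on both walks satisfies $u\sim t$, so it lies in $z$. The concatenation is therefore feasible.
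\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clique}]
A code in which all pairs are joined by feasible walks is linked. For clique complexes, Lemma~\ref{lem:flag} gives the converse. So the first statement follows from Theorem~\ref{thm:main} and Lemma~\ref{lem:linked}. A code with no local obstructions contains every face with a disconnected link, so the second statement follows from Theorem~\ref{thm:good}.
\end{proof}

\subsection{The general case}

\begin{proof}[Proof of Theorem~\ref{thm:NP}]
Deleting the portion of a feasible walk between two copies of a codeword leaves a feasible walk. So if two codewords are joined at all, they are joined by a feasible walk with at most $|\C|$ terms. By Theorem~\ref{thm:main}, the problem is in NP.

For hardness, consider a 3-SAT formula with clauses $1,\ldots,k$. Start from the code $\C_0$ of Example~\ref{ex:pinwheel}. Introduce neurons $e_0,\ldots,e_k$, and a neuron $b_{st}$ for each unordered pair $s,t$ of contradictory literal occurrences in different clauses. Let $e_0$ be a copy of the neuron $P_1$, let $e_k$ be a copy of the closed edge $p_2y$, and let the other new neurons be copies of the vertex $p_2$. As before, the resulting code has no local obstructions. Now add the codewords
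$$E_j=\{D,e_j\}\quad(0\le j\le k),\qquad B_s=\{D,e_{j-1},e_j\}\cup\{\text{all }b_{st}\}\quad(s\text{ an occurrence in clause }j).$$
They are all contained in the codeword of $p_2$. Adding them does not change the simplicial complex, so the new code has six maximal codewords and no local obstructions. By Example~\ref{ex:pinwheel} and Theorem~\ref{thm:main}, it is geodesically convex exactly when there is a feasible walk from $x$ to $y$.

If the formula is satisfiable, choose a true occurrence $s_j$ in each clause. Then
$$x,\ E_0,\ B_{s_1},\ E_1,\ \ldots,\ B_{s_k},\ E_k,\ y$$
is a feasible walk.

Conversely, consider a feasible walk from $x$ to $y$. The added codewords contain none of the neurons $P_1,\ldots,P_4$, so the argument of Example~\ref{ex:pinwheel} still shows that the walk cannot visit a cell of $Z$. It must therefore pass from the $x$-side of $Z$ to the $y$-side through a run of added codewords. The only new neuron on the $x$-side is $e_0$, and the only one on the $y$-side is $e_k$. So this run goes from $E_0$ to $E_k$, and it visits some $B_{s_j}$ for every clause $j$. Between the codewords of two different clauses it passes through one of $E_0,\ldots,E_k$, and these contain no neuron $b_{st}$. By feasibility, no two of the $s_j$ are contradictory. Hence the formula is satisfiable.
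\end{proof}

Our results do not characterize the codes that are convex in Euclidean space, and they leave two intermediate problems open. Our construction uses infinitely many scales accumulating at the origin, and we do not know which codes are geodesically convex in a Riemannian manifold that is both smooth and complete. Nor do we know which codes arise in Riemannian manifolds when shortest paths within each receptive field are required to be unique.

\end{document}
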